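# Exact Large Deviations of Bayesian Updating over Markov Chains of All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian updating is expected to discard bad hypotheses exponentially fast, at a rate equal to their Kullback-Leibler divergence rate, whatever the prior. I find the actual rate for hierarchical priors on Markov chains of all orders, when the data come from a finite-state source such as the even process. The rate function is explicit and piecewise linear, and it depends on the prior. Two boundary cases aside, this gives necessary and sufficient conditions for the expected rate to be correct. With Dirichlet transition probabilities and the usual priors on the order, the decay is not exponential at all. After $t$ observations from a non-lattice source, the posterior probability of a divergence rate above $x$ is $\exp\{-(\alpha x+o(1))\,t/\log t\}$, where $\alpha$ is the Dirichlet parameter. For the even process, the constant oscillates forever between $\alpha x$ and $2\alpha x$.

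## 1 Introduction

A learner observes $X_1,X_2,\ldots$, drawn from a stationary process $P$, and updates a prior $\Pi_0$ to a posterior $\Pi_t$. Each hypothesis $\theta$ has a divergence rate $h(\theta)$, the extra log-loss per symbol it would suffer on fresh data. Its likelihood ratio against the truth decays like $e^{-th(\theta)}$. So, when the prior supports hypotheses with $h$ arbitrarily close to zero, one expects
$$\Pi_t(h>x)=e^{-tx+o(t)}. \tag{1}$$

Papangelou [11] proved a result of this kind for Markov chains of order up to a small multiple of $\log t$, and showed by example that it can fail for large multiples. Relative entropy likewise governs the posterior for finite alphabets [6], Dirichlet processes [7] and Markov chains of fixed order [4]. There are variational formulas for compact families of dependent models [8, 16]. In these limit theorems the prior affects the rate only through its support.

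Shalizi [14] proposed a general theory for dependent data and mis-specified models. His running example fits Markov chains of all orders to the even process, which is not Markov of any order. To reach (1), he gives exponentially small prior mass both to high orders and to very small transition probabilities. The conjugate priors actually used for this problem [15] do not meet that requirement. Mildner [9] has since found gaps in the general theory, and has given new sufficient conditions for contraction.

This paper asks what the posterior's rate of forgetting really is in that example, when the prior has not been tailored to give (1). As far as I know, it has not been computed for any prior on these models for which (1) fails.

Two effects let a bad hypothesis survive cheaply. The first appears at orders near $(\log t)/h_P$, where $h_P$ is the entropy rate. There, many of the contexts the source will use have not yet been seen, and their transition probabilities are still draws from the prior. The integrated likelihood charges for these by the logarithm of an average, while $h$ charges by the average of a logarithm, which is more. The second effect involves the many words whose expected count is of order $\log t$. Some have been seen far less often than expected, or never. A chain can nearly forbid one of them at a small cost in likelihood and a large cost in $h$.

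I show that these two effects determine the rate exactly. Theorem 1 gives the rate function at speed $t$, and Theorem 2 says when (1) holds. Theorem 3 treats Dirichlet priors, for which the speed drops to $t/\log t$.

Some ingredients are old. Sorting orders by the number of observations per cell follows Diaconis and Freedman [3]; see also Csiszár and Shields [2]. The scale $\log t$ for missing words is that of the coupon collector [5]. Mourtada [10] studies the effect of under-sampled symbols on the sampling tails of estimators in relative entropy.

## 2 Preliminaries and Notation

The alphabet $\Xi$ has $m\ge2$ letters, and logarithms are natural. A hypothesis $\theta\in\Theta_k$ gives each *context* $v\in\Xi^k$ a *row* $\theta_v=(\theta(va))_{a\in\Xi}$ of strictly positive transition probabilities. The hypothesis space is the disjoint union of the $\Theta_k$, $k\ge1$.

For $w\in\Xi^{k+1}$, let $N(w)$ count the occurrences of $w$ in $X_1^t$, and for a context put $N(v)=\sum_aN(va)$. The likelihood ratio and the posterior are
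$$R_t(\theta)=\frac{\mu_\theta(X_1^{k\wedge t})\prod_w\theta(w)^{N(w)}}{P(X_1^t)},\qquad \Pi_t(A)=\frac{\Pi_0(R_tA)}{\Pi_0(R_t)},$$
where $\Pi_0(fA)=\int_Af\,d\Pi_0$. The initial law $\mu_\theta$ may be uniform (*uniform start*) or, as in [14], the invariant law of $\theta$ (*stationary start*).

Let $P_v$ be the true law of the letter following $v$. Write $H$ for entropy and $D$ for relative entropy, and set $\delta_k=\sum_vP(v)H(P_v)-h_P$, which decreases to $0$. On $\Theta_k$,
$$h(\theta)=-\sum_wP(w)\log\theta(w)-h_P=\delta_k+\sum_vP(v)D(P_v\|\theta_v). \tag{2}$$
Almost surely, for large $t$,
$$P(X_1^t)=e^{-th_P+o(t)},\qquad \Pi_0(R_t)\le t^2 . \tag{3}$$
The first statement is the Shannon-McMillan-Breiman theorem. The second follows from $\mathbf E\,\Pi_0(R_t)\le1$ and the Borel-Cantelli lemma.

The posterior obeys the *large deviations principle* (LDP) with speed $a_t$ and rate $I$ if, almost surely, for all closed $F$ and open $G$ in $[0,\infty)$,
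$$\limsup a_t^{-1}\log\Pi_t(h\in F)\le-\inf_FI,\qquad \liminf a_t^{-1}\log\Pi_t(h\in G)\ge-\inf_GI .$$
Positive constants $c,C$ may change from line to line, but never depend on $t$ or $k$. Error terms $o(\cdot)$ refer to $t\to\infty$ and are uniform in $k$.

### 2.1 Example

The even process with parameter $q\in(0,1)$ has two hidden states. From state 2 it emits 0 and stays, with probability $1-q$, or emits 1 and moves to state 1. From state 1 it emits 1 and returns to state 2. The example in [14] has $q=1/2$.

### 2.2 Assumptions

**Assumption 1.** *$P$ is the law of the labels read along a stationary random walk on a finite, strongly connected, aperiodic directed multigraph, with edge probabilities $T_e>0$. Edges leaving the same state have distinct labels. There is a word $w_0$ with $P(w_0)>0$ such that all paths labelled $w_0$ end in the same state $S_*$. Calling $-\log T_e$ the cost of $e$, the largest mean cost per edge of a cycle, $h_{\max}$, exceeds $h_P$.*

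The last condition only excludes sources whose cycles all have the same mean cost. It implies $0<h_P<\log m$. Biased coins and generic Markov chains qualify, so nothing below depends on mis-specification. The costs of closed walks generate either a lattice $\Delta\mathbb Z$ with $\Delta>0$, or a dense subgroup of $\mathbb R$, in which case set $\Delta=0$.

Let $\Lambda(r)$ be the logarithm of the spectral radius of the matrix with entries $\sum_{e:i\to j}T_e^r$. Normalizing the weights $T_e^r$ by the Perron eigenvector gives the *tilted walk*. Its mean cost is $\gamma(r)=-\Lambda'(r)$, and its entropy rate is $\gamma(r)d(r)$, where
$$d(r)=r+\Lambda(r)/\gamma(r).$$
The function $\gamma$ is continuous and strictly decreasing, with $\gamma(-\infty)=h_{\max}$ and $\gamma(1)=h_P$. Also $0<d(r)\le1$, with equality only at $r=1$ (Appendix A).

**Assumption 2.** *Order $k$ has prior probability $\omega_k>0$, and $\beta=\lim k^{-1}\log\log(1/\omega_k)$ exists in $[0,\infty)$. With the stationary start, also $k^{-1}\log(1/\omega_k)\to\infty$.*

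Polynomial, geometric and Poisson weights all have $\beta=0$.

**Assumption 3.** *Given the order, the rows are independent with common law $\rho$, whose density on the simplex is proportional to $\prod_a\theta_a^{-1}e^{-\Phi(-\log\theta_a)}$. Here $\Phi$ is continuous on $[0,\infty)$, $\liminf_{L\to\infty}\Phi(L)/L>0$, and $b=\lim_{L\to\infty}\Phi(L)/(L\log L)$ exists in $[0,\infty]$.*

The symmetric Dirichlet law has $\Phi(L)=\alpha L$ and $b=0$. Log-normal tails, $\Phi(L)=L^2$, have $b=\infty$.

Throughout, I exclude two boundary cases: $\beta=h_P$, and $\beta=h_{\max}$ with $b<\infty$.

#### 2.2.1 Verification of Assumptions for the Example

Take $w_0=0$. The two simple cycles have mean costs $-\log(1-q)$ and $-\frac12\log q$, so Assumption 1 holds unless $q=(1-q)^2$. We have $\Delta=0$ exactly when $\log q/\log(1-q)$ is irrational. For $q=1/2$, $h_P=\frac23\log2$ and $h_{\max}=\Delta=\log2$.

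## 3 Results

The three theorems are stated together here, and proved in §§3.1–3.4.

The first effect is described by the constants
$$H_\rho=\int-\log\theta_1\,d\rho,\qquad x_0=H_\rho-h_P,\qquad I_0=\log m-h_P,\qquad \sigma_0=I_0/x_0 .$$
Jensen's inequality gives $H_\rho>\log m$, so $0<\sigma_0<1$.

For the second effect, put $d=1$ if $\beta<h_P$. If $h_P<\beta<h_{\max}$, put $d=d(r)$, where $\gamma(r)=\beta$. Roughly, $t^d$ is the number of words of probability near $1/t$ at the orders the prior can afford. Define
$$\sigma=\begin{cases}1& b=\infty\text{ or }\beta>h_{\max},\\[2pt] \dfrac bd\left(1-e^{-d/b}\right)&0<b<\infty,\ \beta<h_{\max},\\[6pt] 0&b=0,\ \beta<h_{\max},\end{cases}$$
and
$$I(x)=\begin{cases}(\sigma\wedge\sigma_0)(x\wedge x_0)+\sigma\,(x-x_0)^+&\beta<h_P,\\ \sigma x&\beta>h_P.\end{cases} \tag{4}$$

**Theorem 1.** *Make Assumptions 1–3. If $\Delta=0$ or $\sigma\in\{0,1\}$, the posterior obeys the LDP with speed $t$ and rate (4). Otherwise the upper bound still holds, and the lower bound holds with $\limsup$ in place of $\liminf$.*

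**Theorem 2.** *Make Assumptions 1–3. If $\beta>h_{\max}$, or if $\beta>h_P$ and $b=\infty$, then almost surely (1) holds for all $x>0$. Otherwise, almost surely it fails for all $x>0$.*

**Theorem 3.** *Make Assumptions 1–3, with Dirichlet$(\alpha,\ldots,\alpha)$ rows and $\beta<h_{\max}$. If $\Delta=0$, the posterior obeys the LDP with speed $t/\log t$ and rate $\alpha x/d$. For any $\Delta$ and $x>0$, the sequence*
$$-\frac{\log t}{t}\log\Pi_t(h>x) \tag{5}$$
*almost surely has lower limit $\alpha x/d$ and upper limit at most $e^\Delta\alpha x/d$.*

### 3.1 Typical Behavior of the Word Counts

The following facts about the source are proved in Appendix A.

**Lemma 1.**

*(a) Given the past of the walk, any specified word of length $j$ comes next with probability at most $Ce^{-cj}$. The next $j$ letters fail to contain $w_0$ with probability at most $Ce^{-cj}$. The law of the state $j$ steps later is within a factor $1\pm Ce^{-cj}$ of the stationary law.*

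*(b) Words $w\in\Xi^k$ of positive probability satisfy $P(w)\ge ce^{-kh_{\max}}$, and the sum of $P(w)^r$ over them is at most $C_re^{k\Lambda(r)}$.*

*(c) $(-\log P(X_1^k)-kh_P)/\sqrt k$ has a non-degenerate Gaussian limit.*

*(d) For each $t$ there are $g=O(\log t)$, IID variables $U_i$, and a process $\tilde X_i=\varphi_t(U_{i-g},\ldots,U_i)$ such that $\tilde X_1^t=X_1^t$ with probability at least $1-t^{-10}$.*

Fix $K_t=\lceil C_0\log t\rceil$ with $C_0$ large. By (a), every word of length $K_t$ has probability below $t^{-2}$, and eventually a.s. none occurs twice in $X_1^t$. (For two given positions to start the same word, the later word must be one determined by the letters before it.) Write $\operatorname{per}(w)\le|w|$ for the least period of $w$. At most $m^{j+1}$ words of each length have period at most $j$.

**Lemma 2.** *Consider words of length at most $K_t+1$.*

*(a) For each $t$, take $t^{O(1)}$ non-random functions, each $1$-Lipschitz for the $\ell^1$ norm in the counts of the words of some one length. Eventually a.s., all are within $t^{2/3}$ of their means.*

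*(b) If $Y$ counts the occurrences of $w$ at $\ell$ consecutive starting positions, then*
$$\operatorname{Var}Y\le C\ell P(w),\qquad \mathbf E\,Y(Y-1)\le C\ell P(w)\left(e^{-c\operatorname{per}(w)}+\ell P(w)\right).$$

*(c) Fix $\lambda>0$ and let $\zeta=1-e^{-\lambda}$. Uniformly over words with $P(w)\le t^{-1/4}$,*
$$\mathbf E\,e^{-\lambda N(w)}\le\exp\left\{-\zeta tP(w)\left(1-C\zeta e^{-c\operatorname{per}(w)}-o(1)\right)\right\}.$$

*Proof:* (a) Replace $X$ by $\tilde X$. Changing one $U_i$ changes each function by $O(\log t)$. The bounded differences inequality [1, Theorem 6.2] bounds the probability of a deviation of size $t^{2/3}/2$ by $2\exp\{-ct^{1/3}/\log^2t\}$. Apply the union bound and the Borel-Cantelli lemma.

(b) Condition on an occurrence of $w$. Another occurrence $j$ steps later is impossible for $j<\operatorname{per}(w)$. It has probability at most $Ce^{-cj}$ for $j<|w|$, and probability $P(w)(1+O(e^{-c(j-|w|)}))$ for $j\ge|w|$. Sum over $j$.

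(c) Group the starting positions into blocks of length $\ell=\lceil\log^2t\rceil$, separated by gaps of length $3K_t$. There are $(1-o(1))t/\ell$ blocks. The count $Y$ in a block satisfies
$$1-e^{-\lambda Y}\ge\zeta Y-\zeta^2Y(Y-1)/2 .$$
By Lemma 1(a), conditioning on the earlier blocks changes the mean of $1-e^{-\lambda Y}$ by a factor $1+o(1)$. Use (b) and multiply over the blocks. $\Box$

Define the mass of the contexts which are too rare to be learned,
$$p(t,k)=P\{v\in\Xi^k:\ tP(v)<1\}.$$
This is non-decreasing in $k$. By Lemma 1(c), if $k\sim(\log t)/\gamma$, it tends to $0$ when $\gamma>h_P$ and to $1$ when $\gamma<h_P$. Every limit in $(0,1)$ is attained by some sequence $k\sim(\log t)/h_P$.

For fixed $\kappa$, the mass of $\{v:\kappa^{-1}\le tP(v)\le\kappa\}$ is $o(1)$. For large $k$ this follows from Lemma 1(c), and for bounded $k$ the set is eventually empty. Choose $\kappa=\kappa_t\to\infty$ so slowly that this mass is $o(1/\kappa)$, and call these contexts *intermediate*. Call $v$ *heavy* if $tP(v)>\kappa$ and *light* if $tP(v)<1/\kappa$. A *singleton* is a light context with $N(v)=1$.

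**Lemma 3.** *Almost surely, uniformly in $k$, and with $p=p(t,k)$:*

*(a) There are $o(t)$ non-light contexts, and $\sum_{v\text{ non-light}}\sum_a|N(va)-tP(va)|=o(t)$.*

*(b) The sum of $N(v)$ over the intermediate contexts and the light non-singletons is $o(t)$. The number of singletons plus $k\wedge t$ is $pt+o(t)$.*

*(c) $\sum_{v\text{ heavy}}P(v)H(P_v)=(1-p)h_P+\delta_k+o(1)$.*

*Proof:* For $k>K_t$, all contexts are light and none is repeated, so the claims are immediate. For $k\le K_t$, Lemma 2(a) reduces (a) and (b) to statements about means.

There are at most $t/\kappa$ heavy contexts and $t\kappa\cdot o(1/\kappa)$ intermediate ones. By Lemma 2(b), the heavy contexts contribute at most $k+C\sum_v\sqrt{tP(v)}\le k+Ct/\sqrt\kappa$ to the mean of the sum in (a). The intermediate contexts have mass $o(1)$, so they contribute $o(t)$ to both (a) and (b). The light non-singletons contribute to (b) at most
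$$\sum_{v\text{ light}}\mathbf E\,N(v)(N(v)-1)\le Ct\sum_{v\text{ light}}P(v)\left(e^{-c\operatorname{per}(v)}+1/\kappa\right)=o(t),$$
because the light contexts of period at most $j$ have mass at most $m^{j+1}/t$. The light contexts have total mass $p+o(1)$, which gives the number of singletons.

For (c), it is enough to show that $\sum_{tP(v)<1}P(v)H(P_v)=ph_P+o(1)$. This is trivial for bounded $k$, so let $k\to\infty$ and fix $j$. The variable $\log P(X_1^{k-2j})-\log P(X_1^k)$ is non-negative with mean at most $2j\log m$. By Lemma 1(c), the events $\{tP(X_1^k)<1\}$ and $\{tP(X_1^{k-2j})<1\}$ therefore differ by $o(1)$ in probability. Up to an error $Ce^{-cj}$, the second event is independent of $X_{k-j+1}^k$. These last $j$ letters determine $P_v$ whenever they contain $w_0$. So the sum is $p(h_P+\delta_j)+O(e^{-cj})+o(1)$. Let $j\to\infty$. $\Box$

### 3.2 Under-Represented Words

The next lemma limits how far the counts can fall below their means.

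**Lemma 4.** *Let $B>0$ and $0<s<B(1-e^{-1/B})$, and put*
$$\Sigma=\sum_{w\in\Xi^{k+1}:\ tP(w)\ge1}\exp\left\{\frac{stP(w)-N(w)}B\right\}.$$
*Almost surely, uniformly in $k$:*

*(a) $\Sigma=o(t)$.*

*(b) $\Sigma\le t^{o(1)}\left(1+t^re^{k\Lambda(r)}\right)$ for each fixed $r<1$.*

*(c) $stP(w)-N(w)\le o(\log t)$ uniformly over the words of period at most any fixed $j$.*

*Proof:* Counts increase with $t$, and $s$ can be enlarged slightly. So it suffices to work along a geometric sequence of times with ratio close to 1, summing over $tP(w)\ge1/2$. Along such a sequence, probabilities of order $t^{-c}$ are summable, even after a union bound over the $K_t$ relevant lengths. Note that $s<1$.

If $P(w)>t^{-1/4}$, then $stP(w)-N(w)\le-ct^{3/4}$ by Lemma 2(a), so such words are negligible. For the others, Lemma 2(c) with a small enough $\lambda$ gives $\mathbf E\,e^{\lambda(stP(w)-N(w))}\le1$. Markov's inequality now proves (c). Hence the words of period at most $j$ contribute $t^{o(1)}$ to $\Sigma$.

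Take $j$ large, and apply Lemma 2(c) with $\lambda=1/B$. Since $s\lambda<\zeta$, each remaining term has mean at most $e^{-ctP(w)}\le C_r(tP(w))^r$. Lemma 1(b) and Markov's inequality prove (b).

For (a), split the remaining words at $tP(w)=(B/4)\log t$. Those above this level contribute a mean of at most $t^{1-c}$, and Markov's inequality applies. Those below it contribute a mean of $o(t)$, since there are $o(t)$ of them by Lemma 3(a). Their sum is $O(t^{1/4})$-Lipschitz in the counts, so by Lemma 2(a) it is within $O(t^{11/12})$ of its mean. $\Box$

In the other direction, some word is as scarce as independent Poisson counts would suggest. A *run* in a word is a maximal block of equal letters.

**Lemma 5.** *Fix $r\in\mathbb R$, $\eta\in(0,1)$ and $0\le\nu<u$ with*
$$u-\nu+\nu\log(\nu/u)<d(r).$$
*There are non-random $k_t\sim(\log t)/\gamma(r)$ and $u_t\le u$, with*
$$\limsup u_t\ge(1-\eta)u,\qquad\liminf u_t\ge(1-\eta)e^{-\Delta}u,$$
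*such that the following holds eventually a.s. Some $w^*\in\Xi^{k_t+1}$ begins with $w_0$, has at least three runs, and satisfies*
$$tP(w^*)=u_t\log t,\qquad N(w^*)\le\nu\log t .$$

*Proof: Step 1: candidates.* Start the tilted walk at $S_*$. With probability bounded away from zero, at a large time $n$ it is back at $S_*$ and has paid cost $n\gamma(r)+o(n)$. A closed walk of length $n$ and cost $y$ has tilted probability $e^{-ry-n\Lambda(r)}$, and the cost takes polynomially many values. So at least $e^{n\gamma(r)d(r)-o(n)}$ closed walks of length $n$ share one cost $y_n=n\gamma(r)+o(n)$.

Define $T$ by $P(w_0)e^{-T}=u(\log t)/t$, and take the largest $n$ with $y_n\le T-\sqrt T$. Then $T-y_n$ tends to infinity and is $o(T)$. The costs of closed walks at $S_*$ form a semigroup. If $\Delta>0$, it contains all large multiples of $\Delta$. If $\Delta=0$, it meets every sufficiently distant interval of any given length $\eta'$. So we can append one fixed closed walk to all our walks, making the total cost the least multiple of $\Delta$ that is at least $T$, or a number in $[T,T+\eta']$, respectively. The appended walk has length $o(T)$, by Lemma 1(a).

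Prefix $w_0$ to the labels of these walks. This gives $t^{d(r)-o(1)}$ or more distinct words, of one length $k+1\sim(\log t)/\gamma(r)$ and one probability $\pi\le u(\log t)/t$. Discard the $t^{o(1)}$ words which have period at most $\sqrt k$ or fewer than three runs.

*Step 2: thinning.* Work with $\tilde X$. Take $\nu'$ slightly below $\nu$, or $\nu'=0$ if $\nu=0$. Fix a large $M$, and cut $[1,t]$ into $J=\lceil u(\log t)/M\rceil$ stages of nearly equal length. In each stage, count only the occurrences determined by that stage's $U_i$. The stages are then independent, and $O(\log^2t)$ starting positions go uncounted in all. A word *passes* a stage if it is counted there at most $\nu'M/u$ times.

Divide a stage into independent blocks of $\ell=\lceil\log^2t\rceil$ starting positions, with gaps of length $O(\log t)$. A given candidate occurs in some gap with probability $o(1)$. It occurs in a given block with probability at most $(1+o(1))\ell\pi$, and at least twice with probability $o(\ell\pi)$, by Lemma 2(b). So it passes with probability at least $q_M-o(1)$, where $q_M$ is the probability that a Poisson variable of mean $M$ is at most $\nu'M/u$. By Stirling's formula, as $M\to\infty$,
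$$-(u/M)\log q_M\to u-\nu'+\nu'\log(\nu'/u).$$

Condition on the set $W$ of words that passed all earlier stages, and let $F$ of them pass this one. The Efron-Stein inequality [1, Theorem 3.1] states that $\operatorname{Var}F\le\frac12\sum_i\mathbf E(F-F^{(i)})^2$, where $F^{(i)}$ results from resampling $U_i$. Resampling affects $O(\log t)$ starting positions. The change in $F$ is at most the number of occurrences of words of $W$ at these positions, before and after. Thus
$$\mathbf E(F-F^{(i)})^2\le C|W|\pi\log^2t,\qquad \operatorname{Var}F\le CM|W|\log^2t .$$
By Chebyshev's inequality, $F\ge q_M|W|/2$ except with probability $O(\log^2t/|W|)$.

For $M$ large, $t^{d(r)-o(1)}(q_M/2)^J\ge t^c$. So, except with probability $O(t^{-c}\log^3t)$, at least $t^c$ words pass every stage. All but $O(\log^2t)$ of them have no uncounted occurrence, and these satisfy $N(w)\le J\nu'M/u\le\nu\log t$, with room to spare if $\nu>0$.

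*Step 3: all times.* Apply the Borel-Cantelli lemma along a geometric sequence of times with ratio $1+\eta'$. At any other time, use the word found for the next time in the sequence. When $\Delta>0$, the value of $T$ along the sequence is infinitely often within $\eta'$ below a multiple of $\Delta$. For small $\eta'$ this gives both bounds on $u_t$. $\Box$

Let $v^*$ be the context of $w^*$. Since $v^*$ begins with $w_0$, it determines the state, so $P(v^*)\le CP(w^*)$. By Lemma 2(a), $N(v^*)=o(t)$.

### 3.3 Large Deviations at Speed $t$

Some orders can be ignored. If $\beta>h_P$, fix a small $\epsilon>0$ and call $k$ *admissible* when $k\le(1+\epsilon)(\log t)/\beta$. Admissible orders then have $p(t,k)=o(1)$. If $\beta<h_P$, every order is admissible for the uniform start. For the stationary start we admit $k\le\bar k_t$, where $\bar k_t/t\to0$ sufficiently slowly.

By Assumption 2, the inadmissible orders have super-exponentially small prior mass. Their contribution to $\Pi_0(R_t)$ is also super-exponentially small, since $R_t\le e^{O(t)}$. When $\beta<h_{\max}$, parts (a) and (b) of Lemma 4 give
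$$\Sigma\le t^{d+O(\epsilon)}\qquad\text{for all admissible }k. \tag{6}$$

The upper bound comes from exponential moments of $h$, which factor over the rows.

**Lemma 6.** *Let $s=0$ or $0<s<\sigma$, and let $\epsilon$ be small enough. Almost surely, uniformly over admissible $k$,*
$$\Pi_0\left(R_te^{sth}\,\Theta_k\right)\le\omega_k\exp\left\{t\left[p(t,k)(sx_0-I_0)-(1-s)\delta_k+o(1)\right]\right\}.$$

*Proof:* Put $Z(n)=\int\prod_a\theta_a^{n_a}d\rho$, and let $n_v$ have coordinates $N(va)-stP(va)$. By (2) and (3), the left side is at most
$$\omega_k\,m^{-(k\wedge t)}\,e^{(1-s)th_P+o(t)}\prod_vZ(n_v). \tag{7}$$
For the stationary start this uses $\mu_\theta\le1$ and $k=o(t)$.

*Light contexts.* Let $y=stP(v)\le1/\kappa$. Hölder's inequality and symmetry give
$$Z(n_v)\le\int\prod_a\theta_a^{-stP(va)}d\rho\le\int\theta_1^{-y}d\rho=e^{yH_\rho+O(y^2)}.$$
For a singleton, the same estimate and $\int\theta_a\,d\rho=1/m$ give $Z(n_v)\le1/m+O(1/\kappa)$. By Lemma 3(b), the light contexts and the factor $m^{-(k\wedge t)}$ together contribute at most $\exp\{tp(sH_\rho-\log m)+o(t)\}$.

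*Other contexts.* For $n\ge0$ let $\mathcal H(n)=|n|H(n/|n|)$, where $|n|$ is the $\ell^1$ norm. Splitting $n$ into its positive and negative parts,
$$Z(n)\le e^{-\mathcal H(n^+)}Z(-n^-).$$
Since $\mathcal H$ is continuous and homogeneous, $|\mathcal H(n)-\mathcal H(n')|\le\eta|n'|+C_\eta|n-n'|$ for every $\eta>0$. Lemma 3(a) and (c) therefore give
$$\sum_{v\text{ non-light}}\mathcal H(n_v^+)=(1-s)t\left[(1-p)h_P+\delta_k\right]+o(t).$$
Substituting in (7) proves the lemma, provided that
$$\sum_{v\text{ non-light}}\log Z(-n_v^-)=o(t). \tag{8}$$

If $s=0$, then $n_v^-=0$. The same is true if $\beta>h_{\max}$. Indeed, every possible word then has $tP(w)\ge t^c$, by Lemma 1(b). Lemma 4(a), with some $s'\in(s,1)$ and large $B$, gives $N(w)\ge s'tP(w)-B\log t\ge stP(w)$.

In the remaining cases $b>0$. For $0<B'<b$ we have $\Phi(L)\ge B'L\log L+L-C$, and so, for $y\ge0$,
$$\int_0^\infty e^{yL-\Phi(L)}dL\le C\exp\{B'e^{y/B'}\}.$$
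Split the simplex according to its largest coordinate, which is at least $1/m$, and substitute $L=-\log\theta_a$ in each of the others. This gives
$$\log Z(-n^-)\le C\sum_ae^{n_a^-/B'}.$$
There are $o(t)$ non-light contexts, and $n_{va}^-\le1$ when $tP(va)<1$. So (8) follows once we find $B'<b$ with
$$\sum_{w:\ tP(w)\ge1}e^{(stP(w)-N(w))/B'}=o(t).$$
If $b=\infty$ or $d=1$, then $s<\sigma$ lets us choose $B<b$ with $s<B(1-e^{-1/B})$. Take $B'=B$ and use Lemma 4(a). Otherwise choose such a $B$ below $b/d$, and then $B'$ with $dB<B'<b\wedge B$. The sum is at most $\Sigma^{B/B'}$, which is $o(t)$ by (6). $\Box$

For the lower bounds, we must check that the initial law costs little.

**Lemma 7.** *Let $k\le K_t$. Suppose $\theta(w)\ge e^{-\log^2t}$ for all $w\in\Xi^{k+1}$, except possibly one word $w^*$ with at least three runs. Then $\mu_\theta(v)\ge e^{-O(\log^3t)}$ for all $v\in\Xi^k$.*

*Proof:* Only the stationary start needs an argument. Choose a letter $a$ different from the last letter of $w^*$, and a letter $a'$ different from its first. For any context $v'$, the string $v'a^ka'^kv$ avoids $w^*$, since each window of length $k+1$ ends in $a$, begins with $a'$, or has at most two runs. So the chain moves from any $v'$ to $v$ in $3k$ steps with probability at least $e^{-3k\log^2t}$. $\Box$

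**Lemma 8.** *Let $k=k_t\le K_t$ be non-random, with $k\to\infty$, $\log\omega_k=o(t)$ and $p(t,k)\to p$. Let $y\ge0$, with $y=0$ if $p=1$, and put $x=px_0+y$. For every $\eta>0$, eventually a.s.,*
$$t^{-1}\log\Pi_0\left(R_t\{|h-x|<\eta\}\right)\ge-pI_0-y-\eta .$$
*If $k_t$ comes from Lemma 5 and $b<\infty$, then for any $z>0$ the same holds with $z$ added to $x$ and $z(\nu+b)/u_t$ subtracted from the right side.*

*Proof:* Let $\eta'=\eta/10$ and $Q=\{\min_a\theta_a\ge\iota\}$, with $\iota>0$ so small that $\rho(Q)\ge e^{-\eta'}$. If $\iota$ is small enough, we can choose $q_v\in Q$ such that
$$\sum_{v\text{ heavy}}P(v)D(P_v\|q_v)\in[y,y+\eta'].$$
To do so, interpolate between $(1-m\iota)P_v+\iota$ and a row giving probability $\iota$ to the likeliest letter of $P_v$.

Restrict the rows as follows.

- For heavy $v$, require $|\log(\theta(va)/q_v(a))|\le\eta'$ for all $a$. The prior probability of this is bounded below.
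- For intermediate $v$, and for light $v$ with $N(v)\ge1$, require $\theta_v\in Q$.
- Leave the unseen light rows free.

Now integrate $\prod_w\theta(w)^{N(w)}$ over this product set. By Lemma 3, the heavy rows give at least $\exp\{-t[(1-p)h_P+y+2\eta'+o(1)]\}$. Each of the $pt+o(t)$ singletons gives $\rho(Q)/m$. Every other restricted row gives at least $\rho(Q)\iota^{N(v)}$, for a total of $e^{-o(t)}$. After division by $P(X_1^t)$, the integral is at least $\exp\{-t[pI_0+y+3\eta'+o(1)]\}$.

Under the normalized integrand, the free rows are still IID with law $\rho$. Consider the contributions to $h+h_P$ in (2). The heavy rows give $(1-p)h_P+y$, up to $2\eta'+o(1)$. The other restricted rows give $o(1)$, because the seen light contexts have mass at most $1/\kappa$. The free rows give a sum with mean $pH_\rho+o(1)$ and variance $O(1/t)$. So $|h-x|<3\eta'$ with probability tending to one. The hypothesis of Lemma 7 also holds with probability tending to one, as there are $t^{O(1)}$ rows and $-\log\theta_a$ has exponential tails under $\rho$. This proves the first claim.

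For the second, change the restriction on the one row $v^*$. With $L=z/P(w^*)$, require that $-\log\theta(w^*)\in[L,L+1]$ and that the other entries be at least $1/(2m)$. This adds $z+o(1)$ to $h$. Since $\log L\sim\log t$, the restriction has prior probability at least $e^{-(b+o(1))L\log t}$. The row's likelihood is at least $e^{-\nu L\log t-o(t)}$. Finally, $L\log t=zt/u_t$, and Lemma 7 still applies. $\Box$

Taking $p=y=0$, with $k\to\infty$ slowly, and using (3), we get
$$\Pi_0(R_t)=e^{o(t)}. \tag{9}$$

*Proof of Theorem 1:* The function $I$ is continuous and non-decreasing, so for the upper bound it suffices to consider $\{h\ge x\}$. By Lemma 6, (9) and Markov's inequality,
$$\limsup t^{-1}\log\Pi_t(h\ge x)\le-sx+(sx_0-I_0)^+\,\mathbf 1\{\beta<h_P\}.$$
Optimizing over the permitted $s$ gives $-I(x)$.

For the lower bound, it suffices to treat neighborhoods of countably many $x>0$. We use Lemma 8. Note that $\log\omega_k=o(t)$ whenever $k\sim(\log t)/\gamma$ with $\gamma>\beta$. If $\beta<h_P$ and $x<x_0$, the choice $p=x/x_0$, $y=0$ achieves the rate $\sigma_0x$. It remains to achieve $\sigma x$, and also $I_0+\sigma(x-x_0)$ when $\beta<h_P$ and $x>x_0$.

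If $\sigma=1$, take $p=0$ and $y=x$ for the first. For the second, take $y=x-px_0$ and let $p\uparrow1$.

If $\sigma<1$, take $y=0$ and use Lemma 5. For the first rate, let $\gamma(r)$ decrease to $\beta\vee h_P$, so that $p=0$, and take $z=x$. For the second, let $\gamma(r)$ increase to $h_P$, so that $p=1$, and take $z=x-x_0$. In both cases $d(r)\to d$. If $b=0$, choose $\nu=0$, and $z$ costs nothing. If $b>0$, put $\lambda=d(r)/b$ and $\nu=ue^{-\lambda}$. Lemma 5 then allows any $u<d(r)/(1-e^{-\lambda}-\lambda e^{-\lambda})$. As $u$ approaches this limit,
$$\frac{\nu+b}u\to\frac{1-e^{-\lambda}}\lambda ,$$
which tends to $\sigma$ as $d(r)\to d$. We can keep $u_t$ as close to $u$ as we like, at all large times if $\Delta=0$, and at infinitely many times otherwise. $\Box$

*Proof of Theorem 2:* In the two stated cases, $\sigma=1$ and $I(x)=x$, so the LDP gives (1). In all other cases $I(x)<x$ for every $x>0$, while $\limsup t^{-1}\log\Pi_t(h>x)\ge-I(x)$. $\Box$

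### 3.4 Dirichlet Priors

Let $\mathcal D_k$ be the law under which the rows are independent and Dirichlet, with parameters $\alpha_w=\alpha+N(w)$. Put $\alpha_v=\sum_a\alpha_{va}$. The posterior given the order is $\mathcal D_k$, reweighted by $\mu_\theta(X_1^k)$.

Under $\mathcal D_k$, each entry is stochastically larger than a Beta$(\alpha,t+m\alpha)$ variable. So for $k\le K_t$, all entries exceed $e^{-\log^2t}$ with probability $1-o(1)$. By Lemma 7,
$$\Pi_t(A\mid\Theta_k)\le e^{O(\log^3t)}\,\mathcal D_k(A). \tag{10}$$

**Lemma 9.** *Fix $\eta>0$ and a sequence $\tau=o(t)$. Almost surely, uniformly over the orders for which $\tau P(w)\le(1-\eta)\alpha_w$ for all $w\in\Xi^{k+1}$,*
$$\log\mathcal D_k\left(e^{\tau h}\right)\le\tau\left[\delta_k+C_\eta\,p(t,k)+o(1)\right].$$

*Proof:* Put $r_w=\tau P(w)$. For a single row,
$$\mathcal D_k\Big(\prod_a\theta(va)^{-r_{va}}\Big)=\frac{\Gamma(\alpha_v)}{\Gamma(\alpha_v-\sum_ar_{va})}\prod_a\frac{\Gamma(\alpha_{va}-r_{va})}{\Gamma(\alpha_{va})}.$$
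The derivative of $\log\Gamma$ at $y$ is increasing and lies between $\log y-1/y$ and $\log y$. Hence, with $\bar\theta_v=(\alpha_{va}/\alpha_v)_a$,
$$\tau^{-1}\log\mathcal D_k(e^{\tau h})\le\delta_k+\sum_vP(v)D(P_v\|\bar\theta_v)+\frac1\eta\sum_wP(w)\frac{r_w+1}{\alpha_w}.$$

Consider the first sum. Always $D(P_v\|\bar\theta_v)\le\log m+N(v)/\alpha$, so the light contexts give at most $p\log m+1/(\alpha\kappa)$. For the others, use
$$tP(v)D(P_v\|\bar\theta_v)\le\sum_aK(tP(va),\alpha_{va}),\qquad K(y,y')=y\log(y/y')-y+y' .$$
If $\alpha_w\ge tP(w)/4$, the term for $w$ is at most $3|tP(w)-\alpha_w|$. Otherwise it is at most $Ce^{tP(w)/2-N(w)}$. The total over the non-light contexts is $o(t)$, by Lemma 3(a) and by Lemma 4(a) with $s=1/2$, $B=1$.

In the second sum, $(r_w+1)/\alpha_w\le1+1/\alpha$, so the light contexts give $O(p)$. Among the other words, those with $tP(w)\le\sqrt\kappa$ or $N(w)\le tP(w)/2$ have mass $o(1)$. This follows from Lemma 3(a) and the bound $t/\kappa$ on the number of heavy contexts. For the rest, the ratio is at most $2\tau/t+2/\sqrt\kappa=o(1)$. $\Box$

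*Proof of Theorem 3: Upper bound.* Suppose that, for some $u>0$ and all admissible orders,
$$tP(w)>u\log t\quad\Longrightarrow\quad N(w)\ge c\,tP(w). \tag{11}$$
Then $\tau=(1-\eta)\alpha t/(u\log t)$ satisfies the hypothesis of Lemma 9 for large $t$. Fix a small $\eta'>0$. By Lemma 6 with $s=0$, and by (9), the orders with $p(t,k)I_0+\delta_k\ge\eta'$ have exponentially small posterior mass. So do the inadmissible orders. The other orders are at most $K_t$, and for them (10), Lemma 9 and Markov's inequality give
$$\Pi_t(h\ge x\mid\Theta_k)\le\exp\{-\tau(x-C_\eta\eta'-o(1))\}.$$
Let $\eta'\to0$ and then $\eta\to0$. Along any sequence of times at which (11) holds,
$$\limsup\frac{\log t}t\log\Pi_t(h\ge x)\le-\frac{\alpha x}u. \tag{12}$$

In fact (11) holds eventually for each $u>d$. Choose $B$ so small that $u(1-e^{-1/B})>d$, and then $s<B(1-e^{-1/B})$ with $su>Bd$. By (6),
$$N(w)\ge stP(w)-B(d+O(\epsilon))\log t,$$
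which implies (11) when $\epsilon$ is small.

*Lower bound.* Apply Lemma 5 with $\gamma(r)$ slightly above $\beta\vee h_P$, with $\nu=0$, and with $u$ slightly below $d(r)$. I first show that the order $k=k_t$ is cheap:
$$\frac{\omega_k}{P(X_1^t)}\prod_vZ\big((N(va))_a\big)\ge\exp\{-t^{1-c}\}. \tag{13}$$
Since $\gamma(r)>\beta$, we have $\omega_k\ge\exp\{-t^{1-c}\}$. By Lemmas 1(a) and 2(a), all but $t^{1-c}$ positions have a context containing $w_0$. At those positions, $P_v$ is the true conditional law given the whole past. Using $P_v$ for such contexts and uniform rows elsewhere gives
$$\sup_\theta\prod_w\theta(w)^{N(w)}\ge P(X_1^t)\,m^{-t^{1-c}}.$$
By Stirling's formula, integrating a row instead of maximizing over it loses a factor of at most $t^C$. For $r'\in(0,1)$, the mean number of contexts seen is at most
$$\sum_v(tP(v))^{r'}\le Ct^{r'}e^{k\Lambda(r')}.$$
This is at most $t^{1-c}$ for $r'$ close to 1, because $\gamma(r)>h_P$. Lemma 2(a) now gives (13).

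Put $L=x/P(w^*)=xt/(u_t\log t)$. As $N(w^*)=0$, the entry $\theta(w^*)$ is Beta$(\alpha,\alpha_{v^*}-\alpha)$ under $\mathcal D_k$. So the event $-\log\theta(w^*)\in[L,L+1]$ has probability at least $ce^{-\alpha L}$. Conditioning on it changes neither the other rows nor the proportions among the other entries of row $v^*$.

With conditional probability tending to one, all the other entries exceed $e^{-\log^2t}$, and row $v^*$ then contributes $x+o(1)$ to the last sum in (2). The other rows contribute $o(1)$ in probability, by Lemma 9 with $\tau$ a small multiple of $t/\log t$, since $p(t,k)\to0$ and $\delta_k\to0$. Combining this with (13), (3) and Lemma 7, for every $\eta>0$,
$$\Pi_t(|h-x|<\eta)\ge\exp\left\{-\left(\frac{\alpha x}{u_t}+o(1)\right)\frac t{\log t}\right\}.$$
The bounds on $u_t$ in Lemma 5 finish the proof. $\Box$

### 3.5 Application of the Results to the Example

Take the even process with $q=1/2$. Each tilted walk is again an even process, with some parameter $q'$. Its mean cost is $(\log2)/(1+q')$ and its entropy rate is $H(q',1-q')/(1+q')$. Hence, for $\frac23\log2<\beta<\log2$,
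$$d=\frac{H(q',1-q')}{\log2},\qquad q'=\frac{\log2}\beta-1 .$$
With log-normal rows, the threshold for (1) is $\beta=\frac23\log2$. With Dirichlet rows it is $\beta=\log2$.

For Dirichlet rows and $\beta<\log2$, the upper limit in Theorem 3 is attained. Every possible word containing a 0 has probability $2^{-j}/3$ for some integer $j$. Fix $u>d$ and $u'>u/2$. Consider a sequence of times at which one of these numbers equals $(u+o(1))(\log t)/t$. At those times, a word containing a 0 with $tP(w)>u'\log t$ must have $tP(w)\ge(u-o(1))\log t$, and so $N(w)\ge c\,tP(w)$. The words consisting only of 1s are covered by Lemma 4(c). So (11) and (12) hold with $u'$ along this sequence.

Letting $u'\downarrow d/2$, the sequence (5) almost surely has lower limit $\alpha x/d$ and upper limit $2\alpha x/d$. For uniformly distributed rows and a Poisson prior on the order, these limits are $x$ and $2x$. If $q$ is changed to $1/3$, the source becomes non-lattice, and for that prior (5) converges to $x$.

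## 4 Discussion

Within Assumptions 2 and 3, the priors covered by the sieve in [14, Appendix B] have $\beta>h_P$ and $b=\infty$. Theorem 2 confirms (1) for them, and shows how much of that sieve is needed. The Shannon entropy is the exact threshold for the constraint on the order. The constraint on the transition probabilities can be weakened to any tail with $\Phi(L)/(L\log L)\to\infty$. It can be dropped only when $\beta$ passes a second threshold, $h_{\max}$, which is set by the source's least likely words.

One prior can serve for every source considered here. Since $h_P<\log m$, the weights $\omega_k\propto\exp\{-m^k\}$ with log-normal rows always give (1). No Dirichlet prior satisfying Assumption 2 does, because $h_{\max}$ is unbounded even among biased coins.

The abstract assumptions of [14] hold for all of our priors with the stationary start (Appendix B). Theorem 4 of that paper would therefore give (1) in every case, so it cannot hold as printed. Its proof applies a condition on the sieve sets $G_t$ to their intersections $A\cap G_t$, a gap already identified by Mildner [9, Appendix B]. The theorems here show that the gap matters in the paper's own example, and give the rates that replace (1).

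I have not treated the two boundary values of $\beta$, or sources with $h_{\max}=h_P$. For lattice sources with $0<\sigma<1$, Theorem 1 identifies only the slowest rate of decay along subsequences. Independence of the rows is used throughout, so priors that share information between contexts would need other methods.

## Appendix A: Facts about the Source

I use the following standard results for additive functionals of an irreducible aperiodic finite chain [12, Chapter 4]. The function $\Lambda$ is analytic, and $\Lambda''>0$ everywhere unless all cycles have the same mean cost. The tilted walk has mean cost $-\Lambda'(r)$ and entropy rate $\Lambda(r)-r\Lambda'(r)$. The cost of the original walk satisfies the central limit theorem, with mean $h_P$ and variance $\Lambda''(1)$ per step.

For $r<0$ we have $|r|h_{\max}\le\Lambda(r)\le|r|h_{\max}+\log m$, so $\gamma(-\infty)=h_{\max}$. Strict convexity and $\Lambda(1)=0$ give $d(r)<1$ for $r\ne1$. The graph is not a single cycle, so the tilted walk has positive entropy and $d(r)>0$.

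*Proof of Lemma 1:* (a) A cycle of zero cost could never be left, and would be the whole graph. So every cycle has positive cost. From a given state a word labels at most one path, which proves the first claim. The other two follow from the geometric convergence of finite aperiodic chains.

(b) Let $P_S(w)$ be the probability of $w$ starting from state $S$. Then $c\max_SP_S(w)\le P(w)\le\max_SP_S(w)$. A path of length $k$ splits into cycles and a bounded remainder, which gives the lower bound. The sum of $P(w)^r$ is at most a constant times the corresponding sum over paths, which is $O(e^{k\Lambda(r)})$ by the Perron-Frobenius theorem.

(c) Let $S_1$ be the initial state. The ratio $P(X_1^k)/P_{S_1}(X_1^k)$ is bounded below and has mean at most 1. So $-\log P(X_1^k)$ differs from the cost of the walk by a tight sequence.

(d) Use coupling from the past [13]. Let $U_i$ choose an outgoing edge at each state, independently. By aperiodicity, the walks from all starting states merge within a bounded time with positive probability. So $U_{i-g},\ldots,U_i$ determine $X_i$ except with probability $Ce^{-cg}$. Take $g$ to be a large multiple of $\log t$. $\Box$

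## Appendix B: Verification of the Assumptions of [14]

Use the stationary start, and the numbering of assumptions in [14]. Assumptions 1–4 there follow from (2), (3) and the ergodic theorem.

Let $G_t$ consist of the chains with order at most $A_t$ and all transition probabilities at least $e^{-A'_t}$. Let $A_t$ and $A'_t$ increase so quickly that $\Pi_0(G_t^c)\le e^{-t^2}$. On each fixed $G_t$, the ergodic theorem makes $n^{-1}\log R_n$ converge uniformly to $-h$. The sets $G_t$ increase to the whole space, so $\operatorname{ess\,inf}_{A\cap G_t}h$ decreases to $\operatorname{ess\,inf}_Ah$ for every $A$ of positive prior mass. This gives Assumptions 5 and 7, with an arbitrarily large tail exponent.

Assumption 6 asks that, for every $\delta>0$ and all large $t$,
$$n^{-1}\log\Pi_0(R_nG_t)\le\delta-\operatorname{ess\,inf}_{G_t}h\qquad\text{for all }n>t .$$
By (3), the left side is at most $2(\log n)/n$, while the essential infimum tends to zero. So Assumption 6 holds as well.

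## References

[1] S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

[2] I. Csiszár and P. C. Shields (2000). The consistency of the BIC Markov order estimator. *Ann. Statist.* 28, 1601–1619.

[3] P. Diaconis and D. A. Freedman (1993). Nonparametric binary regression: a Bayesian approach. *Ann. Statist.* 21, 2108–2137.

[4] P. Eichelsbacher and A. Ganesh (2002). Bayesian inference for Markov chains. *J. Appl. Probab.* 39, 91–99.

[5] P. Erdős and A. Rényi (1961). On a classical problem of probability theory. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 6, 215–220.

[6] A. Ganesh and N. O'Connell (1999). An inverse of Sanov's theorem. *Statist. Probab. Lett.* 42, 201–206.

[7] A. Ganesh and N. O'Connell (2000). A large-deviation principle for Dirichlet posteriors. *Bernoulli* 6, 1021–1034.

[8] K. McGoff, S. Mukherjee and A. B. Nobel (2022). Gibbs posterior convergence and the thermodynamic formalism. *Ann. Appl. Probab.* 32, 461–496.

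[9] T. Mildner (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

[10] J. Mourtada (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. Preprint.

[11] F. Papangelou (1996). Large deviations and the Bayesian estimation of higher-order Markov transition functions. *J. Appl. Probab.* 33, 18–27.

[12] W. Parry and M. Pollicott (1990). *Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics*. Astérisque 187–188.

[13] J. G. Propp and D. B. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9, 223–252.

[14] C. R. Shalizi (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* 3, 1039–1074. arXiv:0901.1342.

[15] C. C. Strelioff, J. P. Crutchfield and A. W. Hübler (2007). Inferring Markov chains: Bayesian estimation, model comparison, entropy rate, and out-of-class modeling. *Phys. Rev. E* 76, 011106.

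[16] L. Su and S. Mukherjee (2021). Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems. arXiv:2106.06894.
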